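# Minimal requirements for polynomial contrasts in single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Patilea introduced a contrast for single-index models that has no density in a denominator. It is a polynomial of degree four in the law of the observations, it involves the whole covariate vector, and it requires smoothing. We ask whether any of these features can be avoided when the link and the covariate law are unknown and heteroscedasticity is allowed. We consider population criteria that, at each parameter value, are arbitrary functions of finitely many polynomial functionals of the law. No such criterion identifies the index throughout the model if the functionals have degree at most three, if they depend only on the joint law of the response and the index, or if they are expectations of fixed integrable kernels. In the last two cases the degree is unrestricted. The counterexamples have smooth links and smooth covariate densities on a parallelotope. In the last two cases these densities are also positive.

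*Keywords:* Dependence measures, Identification, Polynomial functionals, Single-index assumption, U-statistics

*2020 MSC:* 62G05, 62G08, 62H20

## 1. Introduction

A single-index model states that a covariate vector $X$ acts on a response $Y$ through one linear combination $X^\top\beta$. The direction $\beta$ is usually estimated by minimizing a criterion. A first requirement is that the population criterion have the true direction as its only minimizer, whatever the link function and the law of $X$.

Semiparametric least squares [8] meets this requirement, but it divides by the density of the index, which is commonly handled by trimming. Kernel dimension reduction [6] inverts an operator. Criteria based directly on U-statistics avoid such inversions, but they typically restrict the model. Rank correlation [7] needs a monotone link, average derivatives [12] must not vanish, and the methods based on dependence measures in [15, 16] impose conditions on the covariate law.

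Building on [10], Li and Patilea [11] found a contrast that needs neither an inversion nor such restrictions. It is, however, rather elaborate. Its empirical version sums over quadruples of observations, weights them by a function of the full covariate vectors, and uses a bandwidth. They observe that one simpler candidate, density-weighted least squares, fails to identify the index. This leaves open whether some other simplification would succeed.

We show that none does, among the criteria that are arbitrary functions of finitely many polynomial functionals of the law. To identify the index in a model that allows non-monotone links, heteroscedasticity and arbitrary smooth covariate densities, such a criterion needs

- a functional of degree at least four;
- a functional that is not determined by the law of $(Y,X^\top\beta)$;
- a functional that is not the expectation of a fixed integrable kernel.

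In particular, four is the exact minimal degree. The first statement uses covariate laws with disconnected support, unless the criterion is itself a polynomial. The other two use only positive densities.

We are not aware of earlier lower bounds of this kind for index models, but several ideas have precedents. The degree of a functional is studied in [2], and the number of observations that a loss function needs in order to elicit a parameter is studied in [4]. It is known that finitely many instruments may fail to identify a conditional moment model [5]. On fixed finite alphabets, squared determinants give polynomial measures of information [9]. Our third statement rests on the device of hiding information in the fine structure of a conditioning variable [14]. The main new arguments concern the first two statements.

Section 2 sets out the framework, and Section 3 states the results. Section 4 applies them to existing criteria. All proofs are in the Appendix.

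## 2. The framework

Let $X\in\mathbb R^p$ with $p\ge2$, and let $\mathcal B\subset\{1\}\times\mathbb R^{p-1}$ contain at least two points. The single-index assumptions in mean and in law, at $\gamma\in\mathcal B$, are
$$
\mathrm E(Y\mid X)=\mathrm E(Y\mid X^\top\gamma)\qquad\text{and}\qquad Y\perp X\mid X^\top\gamma. \tag{1}
$$
An impossibility result for a submodel carries over to every larger model, so we work with a small family of laws.

Fix distinct $\beta,\beta'\in\mathcal B$. Choose linear coordinates in which $x^\top\beta=x_1$ and $x^\top\beta'=x_2$, and let $\Omega=[0,1]^p$ in these coordinates. Fix two probability laws $F_0,F_1$ on $\mathbb R$ with different finite means. Point masses at $0$ and $1$ give a binary response, while two normal laws give a continuous one. We identify $P=(P_0,P_1)^\top\in\mathcal W=C^\infty(\Omega;\mathbb R^2)$ with the signed measure
$$
P_0(x)\,dx\,F_0(dy)+P_1(x)\,dx\,F_1(dy).
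$$
Integrating out all coordinates except $x_1$, or all except $x_2$, gives elements $P_\beta$ and $P_{\beta'}$ of $\mathcal U=C^\infty([0,1];\mathbb R^2)$. They represent the laws of $(Y,X^\top\beta)$ and $(Y,X^\top\beta')$.

Let $\mathcal M(\beta)$ be the set of laws
$$
P(x)=f(x)\,\{1-m(x_1),\ m(x_1)\}^\top,
$$
where $f$ is a smooth probability density on $\Omega$, the link $m:[0,1]\to(0,1)$ is smooth, and $x\mapsto m(x_1)$ is nonconstant on some open ball on which $f>0$. For these laws, both assumptions in (1) hold at $\beta$ and both fail at every other point of $\mathcal B$. Let $\mathcal M^+(\beta)$ be the subset where $f>0$ on $\Omega$. Define $\mathcal M(\beta')$ and $\mathcal M^+(\beta')$ in the same way, with $x_2$ in place of $x_1$.

A *polynomial functional of order $k$* is a map $\Psi(P)=\Lambda(P,\dots,P)$, where $\Lambda$ is a real $k$-linear form. No continuity is assumed. The expectation of a U-statistic of order $k$ is an example. By polarization, so is a pointwise limit of such expectations as a bandwidth tends to zero. Multiplication by the total mass raises the order without changing the values on probability laws.

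A criterion is of *polynomial type* if, for each $\gamma\in\mathcal B$,
$$
C(\gamma,P)=H_\gamma\{\Psi_{\gamma,1}(P),\dots,\Psi_{\gamma,r_\gamma}(P)\}, \tag{2}
$$
where $r_\gamma<\infty$, the $\Psi_{\gamma,j}$ are polynomial functionals, and $H_\gamma$ is any real function. Thus ratios, roots and eigenvalues of finitely many functionals are allowed. We say that $C$ *identifies the index* at $P$ if the true index is the unique minimizer of $C(\cdot,P)$.

Let $f_\gamma$ be the density of $X^\top\gamma$. For the mean model, the contrast of [11] is
$$
Q(\gamma,P)=\mathrm E\{g_\gamma(Y_1,X_1)\,g_\gamma(Y_2,X_2)\,\omega(X_1-X_2)\},
$$
where $(Y_1,X_1)$ and $(Y_2,X_2)$ are independent with law $P$, and
$$
g_\gamma(Y,X)=\{Y-\mathrm E(Y\mid X^\top\gamma)\}f_\gamma(X^\top\gamma).
$$
The weight $\omega$ is integrable and has a strictly positive, integrable Fourier transform. The identification property below is Lemma 1 of [11].

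**Lemma 1.** *For each $\gamma$, $Q(\gamma,\cdot)$ is a polynomial functional of order four. The contrast $Q$ identifies the index at every $P\in\mathcal M(\beta)\cup\mathcal M(\beta')$.*

On our family, the conditional law contrast of [11] with a fixed integrating measure of full support is a positive multiple of $Q$. It therefore has the same two properties.

## 3. The main results

We begin with the order.

**Proposition 2.** *Let $\Psi_1,\dots,\Psi_r$ be polynomial functionals on $\mathcal W$ of order at most three. There exist $P\in\mathcal M(\beta)$ and $P'\in\mathcal M(\beta')$ such that $\Psi_j(P)=\Psi_j(P')$ for all $j$.*

The covariate laws constructed in the proof are supported on a finite union of boxes. We do not know whether they can always be taken positive on $\Omega$. When the criterion is itself a polynomial, positive densities suffice and the conclusion holds at every law.

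**Proposition 3.** *Let $C(\beta,\cdot)$ and $C(\beta',\cdot)$ be polynomial functionals of order at most three. Suppose that $C(\beta,P)\le C(\beta',P)$ on $\mathcal M^+(\beta)$ and that the reverse inequality holds on $\mathcal M^+(\beta')$. Then $C(\beta,P)=C(\beta',P)$ on both sets.*

Proposition 2 is not a formal consequence of Proposition 3, because combining functionals can lower the order that a problem requires. For instance, $Y$ is independent of $X$ exactly when
$$
\int P_0^2\int P_1^2-\Big(\int P_0P_1\Big)^2=0,
$$
and this quartic is a function of three functionals of order two. By Proposition 2, no such reduction exists for the index.

Next we consider functionals that see the covariates only through the candidate index.

**Proposition 4.** *Let $\Psi_1,\dots,\Psi_r$ be polynomial functionals on $\mathcal U$, of arbitrary orders. There exist $P\in\mathcal M^+(\beta)$ and $P'\in\mathcal M^+(\beta')$ such that, for all $j$,*
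$$
\Psi_j(P_\beta)=\Psi_j(P_{\beta'})=\Psi_j(P'_\beta)=\Psi_j(P'_{\beta'}).
$$

Finally, we say that $\Psi$ has a *fixed kernel* if
$$
\Psi(P)=\mathrm E\,h\{(Y_1,X_1),\dots,(Y_k,X_k)\},
$$
where $h$ is integrable for the $k$-fold product of the measure $(F_0+F_1)(dy)\,dx$ on $\mathbb R\times\Omega$. These functionals are estimated by U-statistics without a bandwidth.

**Proposition 5.** *Let $\Psi_1,\dots,\Psi_r$ have fixed kernels, of arbitrary orders. There exist $P\in\mathcal M^+(\beta)$ and $P'\in\mathcal M^+(\beta')$ such that $\Psi_j(P)=\Psi_j(P')$ for all $j$.*

**Corollary 6.** *Suppose that a criterion (2) identifies the index at every law in $\mathcal M(\beta)\cup\mathcal M(\beta')$. Then the functionals $\Psi_{\gamma,j}$ with $\gamma\in\{\beta,\beta'\}$ include*

1. *one that is not of order three or less;*
2. *one that is not a function of $P_\gamma$ alone;*
3. *one that has no fixed kernel.*

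*For the last two conclusions, identification on $\mathcal M^+(\beta)\cup\mathcal M^+(\beta')$ suffices. The bound in the first is attained by $Q$.*

## 4. Consequences for existing criteria

The density-weighted least squares criterion $\mathrm E\{g_\gamma^2(Y,X)\}$, discarded in [11], has order three and depends only on the law of $(Y,X^\top\gamma)$. By Proposition 4, it cannot be repaired with a higher integer power of $f_\gamma$, or with corrections and normalizations built from finitely many polynomial functionals of that law. Something must play the role of $\omega$.

Distance covariance, distance correlation and the Hilbert–Schmidt independence criterion with given kernels are functions of finitely many polynomial functionals of the law of $(Y,X^\top\gamma)$. Hence some restriction on the model is unavoidable in [15, 16], and no other dependence measure of polynomial type can remove it.

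The proof of Proposition 4 gives a more basic fact. For every such measure, there is a dependent pair $(Y,Z)$ whose measured dependence is unchanged when $Z$ passes through a suitable Markov kernel with a smooth positive density. Thus no dependence measure of polynomial type is strictly monotone for the comparison of experiments in [3].

The scope of the results cannot be enlarged freely. Countably many functionals of order one determine the law, so the finiteness in (2) matters. Smaller models can also admit simpler criteria. For increasing links, the criterion of [7] has order two, has a fixed kernel and depends only on $(Y,X^\top\gamma)$. If $\operatorname{var}(Y\mid X)$ is a constant $\sigma^2$, then
$$
\int\operatorname{var}(Y\mid X^\top\gamma=z)f_\gamma^2(z)\,dz\Big/\int f_\gamma^2(z)\,dz
$$
is a ratio of two functionals of order two. It is at least $\sigma^2$, with equality exactly when the mean assumption holds at $\gamma$. The complexity of $Q$ comes from allowing non-monotone links and heteroscedasticity together.

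## 5. Appendix

We write $\Psi=(\Psi_1,\dots,\Psi_r)$. On a finite-dimensional subspace, $\Psi$ is an ordinary polynomial map. The derivative $d\Psi(P)$ is understood in the directional sense and is linear.

In the proofs of Propositions 2 and 5, we add the total mass to the list of functionals. Two measures with the same value of $\Psi$ then have the same mass, and by homogeneity their values still agree after normalization. We may therefore ignore normalization.

### 5.1. Proofs

**Proof of Lemma 1.** Let $P_{y,\gamma}$ be the density of the image of $P_y(x)dx$ under $x\mapsto x^\top\gamma$, and let $c\ne0$ be the mean of $F_1$ minus that of $F_0$. Then
$$
f(x)\,\mathrm E\{g_\gamma(Y,X)\mid X=x\}=c\{P_1(x)P_{0,\gamma}(x^\top\gamma)-P_0(x)P_{1,\gamma}(x^\top\gamma)\}=:R_\gamma(x).
$$
This is quadratic in $P$, so $Q(\gamma,P)=\iint R_\gamma(x)R_\gamma(x')\omega(x-x')\,dx\,dx'$ has order four. By Fourier inversion, $Q\ge0$, with equality if and only if $R_\gamma=0$ almost everywhere. The last condition is the mean assumption at $\gamma$. ■

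**Proof of Proposition 2.** Let $N$ be as large as Lemma 7 below requires. Choose disjoint closed intervals $I_1,\dots,I_N\subset(0,1)$ and smooth functions $\varphi_i\ge0$ that are positive exactly on their interiors. Put $e(z)=(1-z,z)^\top$. For $2\times2$ matrices $A_i$ and vectors $\alpha_i'\in(0,\infty)^2$, define
$$
P[A,\alpha'](x)=\sum_{i=1}^N\varphi_i(x_1)\varphi_i(x_2)\,\{\alpha_i'^\top e(x_2)\}\,A_i\,e(x_1).
$$
This is linear in $A=(A_1,\dots,A_N)$. Let $P'[A,\alpha']$ be the same function with $x_1$ and $x_2$ exchanged.

Suppose that all entries of $A$ are positive. The link on $I_i$ is then determined by the direction of $A_ie(x_1)$, and it extends to a smooth map $[0,1]\to(0,1)$. If some $\det A_i\ne0$, the link is nonconstant on $I_i$. In that case $P[A,\alpha']\in\mathcal M(\beta)$ and $P'[A,\alpha']\in\mathcal M(\beta')$.

For $(\pi,\alpha,\alpha')\in(0,\infty)^{6N}$, put
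$$
P^\circ(x)=\sum_{i=1}^N\varphi_i(x_1)\varphi_i(x_2)\,\{\alpha_i^\top e(x_1)\}\{\alpha_i'^\top e(x_2)\}\,\pi_i .
$$
Then $P^\circ=P[(\pi_i\alpha_i^\top)_i,\alpha']=P'[(\pi_i\alpha_i'^\top)_i,\alpha]$.

Call $(\pi,\alpha,\alpha')$ good if $\Psi(P^\circ)=\Psi(P[A,\alpha'])$ for some $A$ with positive entries and some $\det A_i\neq0$. The good set is semialgebraic, hence measurable. The map $(\pi,\alpha)\mapsto(\pi_i\alpha_i^\top)_i$ is a submersion onto the manifold $V$ of Lemma 7. By that lemma, for each $\alpha'$, almost every $(\pi,\alpha)$ gives a good triple. By Fubini's theorem, almost every triple is good.

The same argument applies to $P'$. A triple that is good in both senses gives an element of $\mathcal M(\beta)$ and an element of $\mathcal M(\beta')$ at which $\Psi$ equals $\Psi(P^\circ)$. ■

In the next two lemmas, $E=(\mathbb R^{2\times2})^N$, and $V\subset E$ is the set of $N$-tuples of rank-one matrices with positive entries. It is a connected analytic manifold of dimension $3N$.

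**Lemma 7.** *For each $r$ there is $N(r)$ with the following property. Let $N>N(r)$, and let $\Psi$ consist of $r$ polynomials of degree at most three on $E$. Then, for almost every $v\in V$, there are points $A\in E\setminus V$ arbitrarily close to $v$ with $\Psi(A)=\Psi(v)$.*

**Proof of Lemma 7.** We use the degree-lowering procedure familiar from [1, 13]. The input specific to our problem is Lemma 8 below. We repeatedly replace $\Psi$ by a list that determines it, discarding constants.

Suppose that the current list has $s$ members and that $d\Psi(v):E\to\mathbb R^s$ is onto for no $v\in V$. On an open subset of $V$ where its rank is constant, choose a smooth unit vector $\lambda(v)$ with $\lambda(v)^\top d\Psi(v)=0$. On a smaller open set, the map $\lambda$ has constant rank. One of its level sets is then a nonempty submanifold $S\subset V$ of codimension at most $s$. For the corresponding value of $\lambda$, the polynomial $\Phi=\lambda^\top\Psi$ satisfies $d\Phi=0$ on $S$.

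Among the members with $\lambda_j\ne0$, let $\Psi_j$ have the highest degree $d$.

- If $\deg\Phi<d$, replace $\Psi_j$ by $\Phi$.
- If $\deg\Phi=d$, then $d\ge2$. By Lemma 8, the leading form of $\Phi$ is $\sum_{i\le87s}\ell_iG_i$, with $\ell_i$ linear and $G_i$ of degree $d-1$. Replace $\Psi_j$ by the $\ell_i$, the $G_i$ and the lower-degree part of $\Phi$.

In both cases the new list determines the old one, and one member has been replaced by at most $174s+1$ members of lower degree. The triple counting the members of degrees three, two and one therefore decreases lexicographically, and it has finitely many possible successors. By König's lemma, the procedure stops with at most $N(r)$ members, where $N(r)$ does not depend on $N$.

The final list is a submersion at some point of $V$, hence at almost every point by analyticity. Near such a point, its level set is a manifold of dimension at least $4N-N(r)>3N$. It therefore contains points outside $V$ in every neighborhood. ■

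**Lemma 8.** *Let $\Phi$ be a polynomial of degree two or three on $E$. Suppose that its full gradient vanishes on a nonempty smooth submanifold $S\subset V$ of codimension at most $b$ in $V$. Then the leading form of $\Phi$ vanishes on a linear subspace of $E$ of codimension at most $87b$.*

**Proof of Lemma 8.** *Step 1: the Hessian has rank at most $14b$ at each $v\in S$.* Change the row and column bases of each block so that $v_i=\operatorname{diag}(1,0)$, and write the blocks of $v+w$ as
$$
\begin{pmatrix}1+t_i&a_i\\ c_i&n_i\end{pmatrix}.
$$
Near $v$, the manifold $V$ is given by $n_i=a_ic_i/(1+t_i)$, and its tangent space is $T=\{n=0\}$. Write $T=T_S\oplus T_1$, where $T_S$ is the tangent space of $S$ and $\dim T_1\le b$. Locally, $S-v$ is a graph over $T_S$:
$$
w(u)=u+\sigma(u)+O(|u|^3),\qquad \sigma(u)=n(u)+\tau(u).
$$
Here $\tau:T_S\to T_1$ is quadratic. For $u=(t,a,c)$, the vector $n(u)$ has $n$-coordinates $a_ic_i$ and all other coordinates zero.

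Expand $\Phi(v+w)=\Phi(v)+q(w,w)+\kappa(w,w,w)$, with $q$ and $\kappa$ symmetric. Differentiating $d\Phi=0$ along $S$ gives $q(u,\cdot)=0$ for $u\in T_S$. For small $w\in S-v$, the identities $\Phi(v+w)=\Phi(v)$ and $d\Phi(v+w)w=0$ read $q+\kappa=0$ and $2q+3\kappa=0$. Hence $q(w,w)=0$, and the terms of order four in $u$ give $q\{\sigma(u),\sigma(u)\}=0$.

Consider the quartic $G(u)=q\{n(u),n(u)\}$ on $T$. On $T_S$ it equals $-q(\tau,2n+\tau)$, which is a sum of at most $b$ products of quadratic forms. Since $T_S$ is defined in $T$ by at most $b$ linear equations, $G$ is a sum of at most $2b$ products of two forms of positive degree on $T$. Thus $dG$ vanishes on the common complex zero set of at most $4b$ forms. Let $Z\subset\mathbb C^{3N}$ be an irreducible component of that set. Its codimension is at most $4b$.

Let $J$ be the set of indices $i$ for which $c_i$ is not identically zero on $Z$. At most $4b$ indices lie outside $J$. Let $M$ be the matrix of $q$ in the $n$-coordinates. Since $\partial G/\partial a_i=2c_i\{Mn(u)\}_i$, on $Z$ we have
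$$
\sum_l M_{il}\,c_la_l=0,\qquad i\in J. \tag{3}
$$
Take a point of $Z$ with $c_i\ne0$ for all $i\in J$, and fix $(t,c)$ at its values there. The resulting slice of $Z$ has codimension at most $4b$ in the variable $a$, and it satisfies the linear equations (3). So the $J\times J$ submatrix of $M$ has rank at most $4b$, and $\operatorname{rank}M\le12b$. Since $T_S\subset\ker q$ and $\dim T_1\le b$, we obtain $\operatorname{rank}q\le14b$. This proves the lemma when $\Phi$ has degree two.

*Step 2: the cubic form.* The Hessian at $v+w$ is $2q+6\kappa(w,\cdot,\cdot)$. Applying Step 1 at $v$ and at $v+w$ gives $\operatorname{rank}\kappa(w,\cdot,\cdot)\le28b$ for $w\in S-v$. For $u,u'\in T_S$,
$$
u'+\sigma(u)=\lim_{\varepsilon\to0}\Big\{\frac{w(\varepsilon u')}{\varepsilon}+\frac{w(\varepsilon u)+w(-\varepsilon u)}{2\varepsilon^2}\Big\}.
$$
Hence $B(u',u)=\kappa\{u'+\sigma(u),\cdot,\cdot\}$ has rank at most $84b$.

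Choose $(u',u)$ so that this rank is maximal and at most $b$ of the coordinates $c_i$ of $u$ vanish. Both conditions hold generically. Then $dn(u)$ has rank at least $N-b$ on $T$, and at least $N-2b$ on $T_S$. Therefore $W=T_S+d\sigma(u)T_S$ has codimension at most $3b$ in $E$.

Let $z\in\ker B(u',u)$. The rank of $B$ is locally constant, so $z$ extends to a smooth section of $\ker B$. Differentiating $Bz=0$ and pairing with $z$ gives $\kappa(w,z,z)=0$ for all $w\in W$. The cubic form therefore vanishes on $W\cap\ker B(u',u)$, which has codimension at most $87b$. ■

**Proof of Proposition 3.** Write $D=C(\beta',\cdot)-C(\beta,\cdot)$ as a functional of order three. Let $f>0$ be smooth and $w\in(0,\infty)^2$. For small $\varepsilon\neq0$, the function $f(x)\{w+\varepsilon x_j(-1,1)^\top\}$ is a positive multiple of an element of $\mathcal M^+(\beta)$ if $j=1$, and of $\mathcal M^+(\beta')$ if $j=2$. Letting $\varepsilon\to0$ gives $D(fw)=0$.

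Now fix $P\in\mathcal M^+(\beta)$, and let $A$ be a $2\times2$ matrix with positive entries. If $A$ is invertible, $AP$ is a positive multiple of an element of $\mathcal M^+(\beta)$. Otherwise it has the form $fw$. Thus $A\mapsto D(AP)$ is nonnegative on the open set of positive matrices and vanishes at those of rank one.

On the line through two positive rank-one matrices $A$ and $A'$, this cubic has two double zeros, so it vanishes identically. Hence $D\{(A+A')P\}=0$. Letting $A\to\operatorname{diag}(1,0)$ and $A'\to\operatorname{diag}(0,1)$ gives $D(P)=0$. The argument for $\mathcal M^+(\beta')$ is the same. ■

**Proof of Proposition 4.** We construct a positive $u\in\mathcal U$ with nonconstant link, and a smooth positive transition density $K$ on $[0,1]^2$, such that
$$
\Psi(u')=\Psi(u),\qquad\text{where}\quad u'(z')=\int K(z,z')u(z)\,dz. \tag{4}
$$
After normalization, $P(x)=K(x_1,x_2)u(x_1)$ and $P'(x)=K(x_2,x_1)u(x_2)$ then have the required properties. Below, a density means a smooth probability density on $[0,1]$.

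*Step 1: a point of maximal rank that vanishes on an interval.* Let $\mathcal U_0=\{\delta\in\mathcal U:\int\delta=0\}$, and let $\rho$ be the maximum over $u\in\mathcal U$ of the rank of $d\Psi(u)$ on $\mathcal U_0$. If $\rho=0$, then (4) holds for all $u$ and $K$. So assume $\rho\ge1$.

There are $\rho$ components of $\Psi$, forming a map $\widetilde\Psi$, and $\rho$ directions in $\mathcal U_0$, whose Jacobian determinant $\Delta(u)$ is a nonzero polynomial in $u$. Let $d$ be its degree. Adding a large constant to both components of a point where $\Delta\ne0$, we find a positive $u_*$ with $\Delta(u_*)\ne0$.

Take smooth functions $\theta_1,\dots,\theta_{d+1}$ with values in $[0,1]$ and disjoint supports, each equal to one on an interval. A difference of order $d+1$ annihilates $\Delta$, so
$$
\sum_{J\subset\{1,\dots,d+1\}}(-1)^{|J|}\,\Delta\Big\{\Big(1-\sum_{j\in J}\theta_j\Big)u_*\Big\}=0.
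$$
The term with $J=\emptyset$ is nonzero, so another term is nonzero too. We obtain $u_0=f_0\,(1-m_0,m_0)^\top$ with $\Delta(u_0)\ne0$. Here $m_0:[0,1]\to(0,1)$ is smooth, and $f_0\ge0$ is smooth and vanishes on an open interval $I$.

Let $\mathcal G$ be the span of the components of $d\widetilde\Psi(u_0)$. No nontrivial combination of these components vanishes on $\mathcal U_0$.

*Step 2: choice of the link on $I$.* Let $\mathcal L$ be the finite-dimensional space of linear functionals on $C^\infty[0,1]$ spanned by $\varphi\mapsto\int\varphi$ and by the maps $\varphi\mapsto g(\varphi w)$, for $g\in\mathcal G$ and $w\in\mathbb R^2$. The finitely supported measures in $\mathcal L$ form a subspace, so they are all carried by one finite set $\Sigma$.

Choose $\dim\mathcal L+2$ disjoint closed intervals in $I\setminus\Sigma$, and densities that are positive exactly on their interiors. By Radon's theorem, there are convex combinations $\chi_0$ and $\chi_1$ of two disjoint subfamilies such that $L(\chi_0)=L(\chi_1)$ for all $L\in\mathcal L$. Let $S_0$ and $S_1$ be their supports.

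Fix $0<\mu_0<\min m_0$ and $\max m_0<\mu_1<1$. Choose a smooth $m$ that equals $m_0$ outside $I$, equals $\mu_j$ on $S_j$, and lies strictly between $\mu_0$ and $\mu_1$ off $S_0\cup S_1$. Put $\pi=(1-m,m)^\top$, so that $u_0=f_0\pi$. For densities $\chi$ and $\varphi$, define
$$
\delta_{\chi,\varphi}=\varphi\int\chi\pi-\chi\pi\ \in\mathcal U_0 .
$$
We claim that the only $g\in\mathcal G$ satisfying
$$
g(\delta_{\chi,\varphi})\le0\qquad\text{for all densities }\chi,\varphi \tag{5}
$$
is $g=0$.

Given such a $g$, put $\bar g(u)=g(u)-g(\chi_0\int u)$. Then $\bar g=g$ on $\mathcal U_0$, and $\bar g(\chi_0w)=\bar g(\chi_1w)=0$ for all $w\in\mathbb R^2$. Let $w_j=(1-\mu_j,\mu_j)^\top$. Taking $\chi=\chi_j$ in (5) shows that $\nu_j(\varphi)=-\bar g(\varphi w_j)$ is a nonnegative functional. It is therefore a finite measure, and it belongs to $\mathcal L$.

Write $\pi=(1-a)w_0+aw_1$. Then $0\le a\le1$, $\{a=0\}=S_0$ and $\{a=1\}=S_1$. Taking $\chi=1$ and $\varphi=\chi_0$ in (5) gives
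$$
\nu_0(1-a)+\nu_1(a)\le0 .
$$
So $\nu_0$ is carried by $S_1$ and $\nu_1$ by $S_0$. Since $\nu_0(\chi_1)=\nu_1(\chi_0)=0$, both measures are carried by the endpoints of the chosen intervals. These endpoints lie outside $\Sigma$, so $\nu_0=\nu_1=0$. Hence $\bar g=0$, so $g$ vanishes on $\mathcal U_0$, and $g=0$.

*Step 3: adding noise without changing $\Psi$.* For all small $\varepsilon>0$, no functional $\lambda^\top d\widetilde\Psi\{(f_0+\varepsilon)\pi\}$ with $|\lambda|=1$ satisfies (5). Otherwise a convergent subsequence of the vectors $\lambda$, as $\varepsilon\to0$, would contradict Step 2. Fix such an $\varepsilon$, and put $f=f_0+\varepsilon$ and $u=f\pi$.

The vectors $d\widetilde\Psi(u)\delta_{\chi,\varphi}$ are contained in no closed half-space through the origin. Hence finitely many of them, with directions $\delta_l=\delta_{\chi^l,\varphi^l}$, generate $\mathbb R^\rho$ as a convex cone. We include the pair $\chi=f/\int f$, $\varphi=1$ in this list. The negative of the sum of these vectors belongs to the cone. So some combination of the $\delta_l$ with strictly positive coefficients lies in the kernel of $d\widetilde\Psi(u)$.

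The map $t\mapsto\Psi(u+\sum_lt_l\delta_l)$ has rank $\rho$ at zero and rank at most $\rho$ everywhere. By the constant rank theorem, its level set through zero is a manifold whose tangent space contains that positive coefficient vector. Thus there are arbitrarily small $t$, with all $t_l>0$, such that $u'=u+\sum_lt_l\delta_l$ satisfies $\Psi(u')=\Psi(u)$. We have
$$
u'(z')=s(z')u(z')+\int K_0(z,z')u(z)\,dz,
$$
where
$$
K_0(z,z')=\sum_l t_l\frac{\chi^l(z)\varphi^l(z')}{f(z)},\qquad s(z)=1-\int K_0(z,z')\,dz' .
$$
The function $K_0$ is bounded below by a positive constant, and $s>0$ when $t$ is small.

*Step 4: a smooth transition density.* Let $N_\eta$ be the Neumann heat kernel on $[0,1]$ at time $\eta$, and put
$$
e_\eta(z')=s(z')u(z')-\int N_\eta(z,z')s(z)u(z)\,dz .
$$
Then $e_\eta\in\mathcal U_0$, and $e_\eta\to0$ uniformly as $\eta\to0$. Since $m$ is nonconstant, the components of $u$ are linearly independent. So there is $\zeta\in\mathcal U$ with $\int u\zeta^\top=I_2$. Define
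$$
K(z,z')=s(z)N_\eta(z,z')+K_0(z,z')+\zeta(z)^\top e_\eta(z').
$$
This function is smooth, integrates to one in $z'$, and is positive for small $\eta$. It maps $u$ to $u'$, which proves (4). ■

**Proof of Proposition 5.** For a finite-dimensional subspace $\mathcal W_1\subset\mathcal W$, the Zariski closure of $\Psi(\mathcal W_1)$ is irreducible, and it increases with $\mathcal W_1$. Choose $\mathcal W_1$ containing the constants so that this closure $Z$ has maximal dimension $\rho$. Then $\Psi(\mathcal W)\subset Z$.

At a generic positive $P^\circ\in\mathcal W_1$, the restriction of $\Psi$ to $\mathcal W_1$ has rank $\rho$, and $\Psi(P^\circ)$ is a smooth point of $Z$. Hence there is an affine family of positive functions $P^t$, with $t$ in a closed ball of $\mathbb R^\rho$ centered at zero and $P^0=P^\circ$, such that $t\mapsto\Psi(P^t)$ is the restriction of a local parametrization of the real points of $Z$.

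Choose a smooth nonconstant $1$-periodic function $m$ with values in $(0,1)$, and put $\pi=(1-m,m)^\top$. Choose smooth positive $1$-periodic functions $\chi_0,\chi_1$, and put $w_j=\int_0^1\chi_j\pi$. These choices can make $w_0$ and $w_1$ arbitrarily close to the two basis vectors. We can therefore write $P^t=a_tw_0+b_tw_1$, where $a_t$ and $b_t$ are smooth, positive and affine in $t$. For integers $L\ge1$, define
$$
P^{t,L}(x)=\{a_t(x)\chi_0(Lx_1)+b_t(x)\chi_1(Lx_1)\}\,\pi(Lx_1).
$$
Up to normalization, $P^{t,L}\in\mathcal M^+(\beta)$.

As $L\to\infty$, these functions stay bounded and converge weak-$*$ to $P^t$. Their tensor powers converge in the same sense, because finite sums of product functions are dense in $L^1$. The kernels are integrable, so $\Psi(P^{t,L})\to\Psi(P^t)$. The convergence is uniform in $t$, since these are polynomials of bounded degree in $t$.

All the values $\Psi(P^{t,L})$ lie in $Z$. In the local parametrization, $t\mapsto\Psi(P^{t,L})$ is therefore a continuous map that is uniformly close to the identity for large $L$. By Brouwer's theorem, $\Psi(P^{t,L})=\Psi(P^\circ)$ for some $t$. The same construction with $x_2$ gives an element of $\mathcal M^+(\beta')$ with the same value of $\Psi$. ■

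**Proof of Corollary 6.** Suppose that one of the three conclusions fails. Apply Proposition 2, 4 or 5, respectively, to the combined list of functionals used at $\beta$ and $\beta'$. In the second case, these are polynomial functionals on $\mathcal U$, because $P\mapsto P_\gamma$ has a linear right inverse.

We obtain laws $P$ and $P'$, with indices $\beta$ and $\beta'$, such that
$$
C(\beta,P)=C(\beta,P')\qquad\text{and}\qquad C(\beta',P)=C(\beta',P').
$$
Identification at $P$ requires the first common value to be smaller than the second. Identification at $P'$ requires the opposite, which is a contradiction. The final assertion is Lemma 1. ■
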